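# The Optimal Trade-off Between Regret and Overestimation in Reinforcement Learning with Confidence-Set Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms such as UCRL2 and UCRL-LP keep one confidence set per state-action pair and plan in the most favorable model that these sets allow. In a layered Markov decision process (MDP) with episode length $L$, $X$ states, $A$ actions and $T$ episodes, UCRL-LP has regret $\widetilde O(LX\sqrt{TA})$, a factor $\sqrt X$ above the minimax rate. We determine how far this can be improved by changing the sets. The answer is a trade-off between the regret $R$ and the total amount $G$ by which the planner overestimates its return. For valid per-pair sets of any shape, any update schedule and any choice of policies, $RG=\Omega(L^2X^2TA)$ in the worst case, unless $G$ is of the trivial order $LT$. In particular, the regret bound of UCRL-LP is tight for that algorithm. Conversely, for $T\ge X^3A$ and every $\lambda\in[1,\sqrt X]$, we construct valid polyhedral sets for which the optimistic linear program has $R=\widetilde O(LX\sqrt{TA}/\lambda)$ and $G=\widetilde O(\lambda LX\sqrt{TA})$. The linear program thus reaches minimax regret, and it does so by enlarging its confidence sets.

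***Keywords:*** Markov decision process, confidence sets, regret lower bound, optimism, occupancy measure, linear programming.

## I. Introduction

A common way to control an unknown MDP is to surround each transition distribution and each mean reward with a confidence set, and to act as if the best model in these sets were true [1], [2]. The method separates statistics from optimization. Each set is computed from the samples of one state-action pair, and planning is a linear program over occupancy measures [3]. The value of the program also certifies that no policy can earn more.

In this paper, we study the limits of this method. Our starting point is the UCRL-LP algorithm of Leon and Etesami [1]. Its regret is $\widetilde O(LX\sqrt{TA})$, whereas the minimax rate is $\widetilde\Theta(L\sqrt{TXA})$ [5], [6]. They ask whether the extra $\sqrt X$ can be removed within the occupancy measure framework, and suggest combining it with Q-learning.

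Specifically, we track two quantities. The first is the regret. The second is the *overestimation*: the value of the program minus the true value of the executed policy, summed over episodes. The analysis in [1] bounds the first by the second. We show that $LX\sqrt{TA}$ is, up to logarithms, the smallest possible geometric mean of the two. Tightening the sets therefore cannot remove the factor $\sqrt X$. A suitable enlargement does remove it, because an overestimate shared by all actions changes no decision.

### A. Related Works

UCRL2 [2] and UCRL-LP [1] use $\ell_1$ balls. Tighter sets have been built from Bernstein's inequality [4], [8] and from other divergences, and Neu and Pike-Burke [7] analyze them in one framework. With $S$ states in each layer, the best of these bounds is $\widetilde O(S\sqrt{L^3TA})$, a factor $\sqrt S$ above the minimax rate. We know of no better published guarantee for optimism over valid per-pair sets. Osband and Van Roy [9] show by examples that the standard sets overstate values as $S$ grows. Our hard instance develops one of their examples.

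Minimax regret is known by other means. Value-dependent bonuses achieve it [5], [10], also with few updates [11]. Li and Tsuchiya [12] achieve it over occupancy measures in adversarial MDPs by adding temporal-difference corrections to the loss. Cassel, Levy and Mansour [13] obtain optimism in bandits from the most favorable of several batch means, and Cassel and Rosenberg [14] obtain minimax regret in MDPs from a quantile of batch means. None of these methods maximizes over valid per-pair sets. We borrow the batching idea from [13], [14] and the form of the regret recursion from [5].

Confidence sets have been widened before, to cope with drifting MDPs [15]. Trade-offs between regret and estimation accuracy are known in bandits [16]. The trade-off here is caused by building the sets pair by pair: the value-dependent certificates of Dann et al. [10] make regret and overestimation both $\widetilde O(L\sqrt{TXA})$ for large $T$. Our Lemma 1 is a directional version of the classical fact that honest confidence sets in high dimension must be large [17].

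### B. Contributions

- We prove that regret times overestimation is $\Omega(L^2X^2TA)$ for all valid per-pair sets, even if the learner does not follow the optimistic policy. It follows that UCRL-LP has worst-case regret $\widetilde\Theta(LX\sqrt{TA})$ (Theorem 1, Corollaries 1 and 2).
- We attain the whole trade-off, down to minimax regret, by running the linear program of [1] over enlarged sets. At most $1+XA\log_2T$ programs are solved (Theorem 2).
- We determine how the trade-off depends on the layer sizes when the learner may depart from the optimistic policy. With $S$ states per layer, the optimal product is $\widetilde\Theta(L^3S^2TA)$ (Theorem 3).

**Notations:** $\Delta(\mathcal Y)$ is the set of distributions on $\mathcal Y$, and $pf=\sum_yp(y)f(y)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(TXA/\delta)$, where $\delta\in(0,1)$ is a confidence parameter.

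## II. Problem Formulation

We use the model of [1]. The $X$ states form layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$ of sizes $X_h$. Taking action $a$ in $x\in\mathcal X_h$, $h<L$, yields a reward in $[0,1]$ with mean $r(x,a)$ and a next state drawn from $P_{x,a}\in\Delta(\mathcal X_{h+1})$. The layers are known, while $r$ and $P$ are not. Whenever a pair $(x,a)$ is under discussion, $h$ denotes the layer of $x$.

Let $V^\pi,Q^\pi$ be the value functions of a policy $\pi$, and let $V^*,Q^*$ be the optimal ones. If $\pi_t$ is executed in episode $t$, the regret is
$$\mathtt{Reg}_T=\sum_{t=1}^T\big(V^*(x_0)-V^{\pi_t}(x_0)\big).$$

Let $N_t(x,a)$ count the visits to $(x,a)$ before episode $t$. As usual, we attach to each pair an independent i.i.d. sequence of samples (reward, next state), whose $n$-th term is revealed at the $n$-th visit.

**Definition 1.** A *local confidence rule* maps the first $n$ samples of each pair to a non-empty set $\mathcal C_n(x,a)\subseteq[0,1]\times\Delta(\mathcal X_{h+1})$. The map may depend on the pair, the layers, $A$, $T$ and $\delta$. The *coverage event* is
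$$\mathsf{Cov}=\{(r(x,a),P_{x,a})\in\mathcal C_n(x,a)\text{ for all }(x,a)\text{ and }0\le n\le T\}.$$

**Definition 2.** A *local learner* has a local confidence rule. Before episode $t$, it selects a policy $\pi_t$ and sample sizes $n_t(x,a)\le N_t(x,a)$, in any way that depends on the history. Its *optimistic value* $U_t$ is the supremum of the optimal value at $x_0$ over all MDPs whose parameters lie in the sets $\mathcal C_{n_t(x,a)}(x,a)$. The learner is *optimistic* if $\pi_t$ attains $U_t$ in one of these MDPs.

The overestimation of a local learner is
$$\mathtt{Over}_T=\sum_{t=1}^T\big(U_t-V^{\pi_t}(x_0)\big).$$
On $\mathsf{Cov}$ we have $\mathtt{Reg}_T\le\mathtt{Over}_T$. A learner *guarantees* $(R,G)$ if, on every MDP with the given layers, the events $\mathsf{Cov}$, $\mathtt{Reg}_T\le R$ and $\mathtt{Over}_T\le G$ hold together with probability at least $1/2$.

**Remark 1.** The sets need not be convex, nested, or centered at the empirical estimates. The choice of $n_t$ accommodates every update schedule. UCRL-LP is an optimistic local learner, and its overestimation is exactly the sum of the terms ERROR and BIAS-II in [1].

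## III. Preliminaries: Optimistic Planning over Occupancy Measures

Suppose that each pair has a reward $\hat r(x,a)$ and a non-empty polytope $\mathcal P(x,a)\subseteq\Delta(\mathcal X_{h+1})$. Write $q(x,a)=\sum_{x'}q(x,a,x')$. Let $\mathcal Q^{\mathcal P}$ consist of the non-negative unit flows $q$ from $x_0$ to $x_L$ that satisfy
$$q(x,a,\cdot)\in q(x,a)\,\mathcal P(x,a)\quad\text{for all }(x,a).\tag{1}$$
These are exactly the occupancy measures of policies in models with transitions in $\mathcal P$ [3]. The policy $\pi^q(a|x)\propto q(x,a)$ and the transitions $P^q_{x,a}\propto q(x,a,\cdot)$ generate $q$. At states without flow, $\pi^q$ is arbitrary.

Define $\hat V(x_L)=0$ and
$$\hat Q(x,a)=\hat r(x,a)+\max_{p\in\mathcal P(x,a)}p\hat V,\qquad\hat V(x)=\max_a\hat Q(x,a).\tag{2}$$
The next statement is a standard duality fact (see [7]).

**Proposition 1.** *The maximum of $\langle q,\hat r\rangle=\sum_{x,a}q(x,a)\hat r(x,a)$ over $\mathcal Q^{\mathcal P}$ is $\hat V(x_0)$. If $\hat q$ is a maximizer and $\hat q(x,a)>0$, then $\hat Q(x,a)=\hat V(x)$.*

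*Proof.* By flow conservation,
$$\hat V(x_0)-\langle q,\hat r\rangle=\sum_{x,a}q(x,a)\big[\hat V(x)-\hat r(x,a)-P^q_{x,a}\hat V\big]\ge\sum_{x,a}q(x,a)\big[\hat V(x)-\hat Q(x,a)\big].$$
Every term on the right is non-negative. The maximizers in (2) generate a flow for which the left side is zero. ∎

## IV. Algorithm

Our algorithm, Enlarged UCRL-LP, has a parameter $\rho\in(0,1]$. For each pair it first builds a small set, called the *core*, which need not contain the true transition. It then enlarges the core into a valid confidence set and adjusts the rewards so that the ranking of actions is preserved.

### A. Confidence Sets

Let
$$\iota=\log\frac{8X^2AT}{\delta},\qquad B=\lceil13\iota\rceil,\qquad c_h=\frac{\rho X_{h+1}}X,\qquad w_h=\prod_{s=h}^{L-1}(1-c_s),$$
with $w_L=1$. Note that $0<c_h<1$ and $\sum_hc_h\le\rho$.

Consider a pair with $n\ge B$ samples. Its *batch size* $m$ is the largest power of two with $Bm\le n$. Split the first $Bm$ samples into $B$ consecutive batches, with empirical transition distributions $\bar P^1,\dots,\bar P^B$. Let $\bar r$ be the average of the $Bm$ rewards, and put $\eta=X\iota/(\rho m)$. The core and the core reward are
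$$\mathcal K(x,a)=\big\{p\in\Delta(\mathcal X_{h+1}):\|p-\bar p\|_1\le2\eta\text{ for some }\bar p\in\operatorname{conv}\{\bar P^1,\dots,\bar P^B\}\big\},$$
$$\tilde r(x,a)=\min\{1,\bar r+m^{-1/2}\}.$$
If $n<B$, set $m=0$, $\mathcal K(x,a)=\Delta(\mathcal X_{h+1})$ and $\tilde r(x,a)=1$.

The confidence set is $\mathcal C_n(x,a)=[0,\hat r(x,a)]\times\mathcal P(x,a)$, where
$$\mathcal P(x,a)=(1-c_h)\,\mathcal K(x,a)+c_h\,\Delta(\mathcal X_{h+1}),\qquad\hat r(x,a)=w_h\,\tilde r(x,a)+1-w_h.\tag{3}$$
The planner may thus redirect a fraction $c_h$ of the transition mass at will, however often the pair has been sampled.

### B. Linear Programming for Occupancy Measure Update

The algorithm solves
$$\hat q\in\arg\max_{q\in\mathcal Q^{\mathcal P}}\langle q,\hat r\rangle.\tag{LP}$$
If $m=0$, constraint (1) is vacuous. Otherwise it is equivalent to the existence of non-negative auxiliary variables $\alpha_b,\psi(x'),\zeta(x')$ with
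$$\sum_b\alpha_b=\sum_{x'}\psi(x')=q(x,a),\qquad q(x,a,x')\ge(1-c_h)\psi(x'),$$
$$\Big|\psi(x')-\sum_b\alpha_b\bar P^b(x')\Big|\le\zeta(x'),\qquad\sum_{x'}\zeta(x')\le2\eta\,q(x,a).$$
Hence (LP) is a linear program with $O(X^2A+XAB)$ variables and constraints. Its value is $U_t$.

> **Algorithm 1: Enlarged UCRL-LP**
>
> **Input:** layers, actions, $T$, $\delta$, $\rho$.
>
> For $t=1,\dots,T$:
> 1. If $t=1$ or some batch size has changed, recompute (3) and let $\hat q$ be any solution of (LP).
> 2. Execute $\pi_t=\pi^{\hat q}$ and store the observed samples.

Each batch size changes at most $\log_2T$ times, so (LP) is solved at most $1+XA\log_2T$ times.

## V. Main Results

We first prove the lower bound and then show that it is attained. The lemmas are proved in the appendices.

### A. Lower Bound

**Theorem 1.** *Let $A\ge2$, and let $k$ be an integer with $1\le k\le L/2-2$. Suppose that $X_h\ge600$ for $1\le h\le k+1$ and $X_h\ge2$ for $k+2\le h<L$. Put $W_k=\sum_{h=1}^kX_hX_{h+1}$. For every local learner and every $g\in(0,L/64]$, there is an MDP with these layers on which, with probability at least $3/4$, at least one of the following holds:*

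*(a) $\mathsf{Cov}$ fails;*

*(b) $U_t\ge V^*(x_0)+g$ in every episode $t\le T$;*

*(c) $\mathtt{Reg}_T\ge10^{-8}L^2AW_k/g$.*

*Proof.* Let $H=L-k-2\ge L/2$ and $\epsilon=32g/H\le1$. For $\theta\in[-1,1]^d$, define a distribution on $\{1,\dots,d\}\times\{\pm1\}$ by
$$p_\theta(j,s)=\frac{1+s\epsilon\theta_j}{2d}.$$
The following lemma says that a set computed from few samples either misses the truth or extends far in a random direction.

**Lemma 1.** *Let $\theta$ and $v$ be independent and uniform on $\{\pm1\}^d$. Given them, let $Z$ consist of $n\le d/(32\epsilon^2)$ independent draws from $p_\theta$. For every map $Z\mapsto\Theta(Z)\subseteq\{\pm1\}^d$,*
$$\mathbb P\big\{\theta\in\Theta(Z)\text{ and }\langle\theta',v\rangle<d/2\text{ for all }\theta'\in\Theta(Z)\big\}\le e^{-d/64}.$$

We draw the MDP at random and prove the probability bound on average. It then holds for some fixed MDP.

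**Constructing the MDP:** For $1\le h\le k+1$, let $d_h=\lfloor X_h/3\rfloor-1\ge\max\{199,X_h/4\}$. Put $D=\sum_{h=1}^kd_hd_{h+1}\ge W_k/16$. We use the following states, which fit because $3d_h+3\le X_h$.

- Each layer $1\le h<L$ has states $\mathsf{win}_h$ and $\mathsf{lose}_h$. They lead to $\mathsf{win}_{h+1}$ and $\mathsf{lose}_{h+1}$ respectively, where $\mathsf{win}_L=\mathsf{lose}_L=x_L$.
- Each layer $1\le h\le k$ has $d_h$ *test states*.
- Each layer $0\le h<k$ has a *hub*, the first being $x_0$. A hub leads to the next hub or to a test state of the next layer. The probabilities are chosen so that each episode visits exactly one test state, and visits the test state $x\in\mathcal X_h$ with probability $\mu(x)=d_{h+1}/D$.
- Each layer $2\le h\le k+1$ has $2d_h$ *outcome states* $(j,s)$. Draw $v^h$ uniformly from $\{\pm1\}^{d_h}$. State $(j,s)$ leads to $\mathsf{win}_{h+1}$ if $s=v^h_j$, and to $\mathsf{lose}_{h+1}$ otherwise.

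All other states lead to the next losing state. The reward is $1$ at $\mathsf{win}_h$ for $k+2\le h<L$ and $0$ elsewhere, so the total reward of an episode is $H$ or $0$.

Actions matter only at test states. At a test state $x\in\mathcal X_h$, write $d=d_{h+1}$ and $v=v^{h+1}$. Action $1$ moves to the outcome states according to $p_{v/4}$. Each action $a\ne1$ moves according to $p_{\theta^{x,a}}$, where $\theta^{x,a}$ is uniform on $\{\theta\in\{\pm1\}^d:\langle\theta,v\rangle\le0\}$. An action with transition $p_\theta$ has value
$$H/2+16g\,\langle\theta,v\rangle/d.\tag{4}$$
So action $1$ has value $H/2+4g=V^*(x_0)$, and every other action loses at least $4g$. We call these other pairs *suboptimal*, and give them weights $\nu(x,a)=\mu(x)/(A-1)$, which sum to one.

**Bounding the weight of narrow sets:** For a suboptimal pair, let
$$n_x=\frac d{32\epsilon^2}=\frac{(A-1)D}{32\epsilon^2}\,\nu(x,a),$$
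$$\Theta^{x,a}=\big\{\theta'\in\{\pm1\}^d:(0,p_{\theta'})\in\mathcal C_n(x,a)\text{ for all }n\le\min\{n_x,T\}\big\}.$$
By locality, $\Theta^{x,a}$ is a function of the first $\lfloor\min\{n_x,T\}\rfloor$ transitions of this pair. Call the pair *narrow* if $\theta^{x,a}\in\Theta^{x,a}$ but no $\theta'\in\Theta^{x,a}$ has $\langle\theta',v\rangle\ge d/2$.

The law of $(\theta^{x,a},v)$ is the law in Lemma 1 conditioned on $\langle\theta,v\rangle\le0$, an event of probability at least $1/2$. Each pair is therefore narrow with probability at most $2e^{-199/64}<1/10$. By Markov's inequality, with probability at least $4/5$ the narrow pairs have total weight at most $1/2$.

Assume this event and $\mathsf{Cov}$. Call a non-narrow suboptimal pair *rare* if $N_{T+1}(x,a)\le n_x$, and *frequent* otherwise. One of the two classes has weight at least $1/4$.

**Rare pairs force overestimation:** Suppose that the rare pairs have weight at least $1/4$. On $\mathsf{Cov}$, each has $\theta^{x,a}\in\Theta^{x,a}$. Since it is not narrow, some $\theta'\in\Theta^{x,a}$ has $\langle\theta',v\rangle\ge d/2$. Replace the transition of each rare pair by its $p_{\theta'}$, and keep all other parameters.

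The resulting MDP lies in the sets used in every episode. By (4), each modified action has value at least $H/2+8g$. The test states with a modified action have $\mu$-probability at least $1/4$. Hence $U_t\ge V^*(x_0)+g$ for all $t$, which is (b).

**Frequent pairs force regret:** Suppose that the frequent pairs have weight at least $1/4$. Let $I_t$ indicate that episode $t$ uses a suboptimal pair. Then
$$\sum_tI_t\ge M:=\frac{(A-1)D}{128\epsilon^2}.$$
Let $s_t$ be the mean of $I_t$ given the MDP, the history and $\pi_t$, so that $\mathtt{Reg}_T\ge4g\sum_ts_t$. The variable $\sum_tI_t\,\mathbb I\{s_1+\dots+s_t\le M/20\}$ has mean at most $M/20$. By Markov's inequality, the event $\{\sum_tI_t\ge M,\ \sum_ts_t\le M/20\}$ has unconditional probability at most $1/20$. Outside this event,
$$\mathtt{Reg}_T\ge\frac{gM}5=\frac{(A-1)DH^2}{5\cdot2^{17}g}\ge\frac{L^2AW_k}{5\cdot2^{24}g},$$
which implies (c). The excluded events have total probability at most $1/5+1/20=1/4$. ∎

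**Corollary 1.** *Under the assumptions of Theorem 1, a local learner that guarantees $(R,G)$ with $0<G<LT/64$ satisfies*
$$RG\ge10^{-8}L^2W_kTA\qquad\text{and}\qquad G\ge10^{-4}L\sqrt{W_kTA}.$$
*In particular, let $L\ge6$.*

*(i) For every $X\ge\max\{4L,2400\}$, there are layers with $X$ states in total for which $RG=\Omega(L^2X^2TA)$ and $G=\Omega(LX\sqrt{TA})$.*

*(ii) If every intermediate layer has $S\ge600$ states, then $RG=\Omega(L^3S^2TA)$ and $G=\Omega(S\sqrt{L^3TA})$.*

*Proof.* Take $g\in(G/T,L/64]$. The event of the guarantee meets the event of Theorem 1 and excludes (a) and (b). Thus $R\ge10^{-8}L^2AW_k/g$, and we let $g\downarrow G/T$. The learner also guarantees $(G,G)$, which gives the second inequality.

For (i), take $k=1$, put two states in each of the layers $3,\dots,L-1$, and divide the remaining states evenly between layers $1$ and $2$. Each receives at least $X/4$. For (ii), take $k=\lfloor L/2\rfloor-2\ge L/7$. ∎

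**Corollary 2.** *Take the layers of Corollary 1(i) and $\delta\le1/28$. If $T$ exceeds $X^2A$ by a sufficiently large polylogarithmic factor, then on some MDP UCRL-LP has regret $\widetilde\Omega(LX\sqrt{TA})$ with probability at least $1/2$.*

*Proof.* The union bounds over sample sizes behind [1, Lemmas 2 and 3] give $\mathbb P(\mathsf{Cov})\ge1-3\delta$. By [1, Lemmas 5 and 6], $\mathtt{Over}_T\le G_0=\widetilde O(LX\sqrt{TA})$ with probability at least $1-4\delta$. Apply Theorem 1 with $g=2G_0/T$. Alternative (c) has probability at least $3/4-7\delta\ge1/2$. ∎

### B. Matching Upper Bound

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 satisfies $\mathsf{Cov}$, $\mathtt{Reg}_T\le R_\rho$ and $\mathtt{Over}_T\le R_\rho+\rho LT$, where*
$$R_\rho=O\big(L\sqrt{TXA}\,\iota^{3/2}+LX^2A\,\iota^3/\rho\big).$$
*In particular, if $T\ge X^3A$ and $1\le\lambda\le\sqrt X$, the choice $\rho=\lambda X\sqrt{A/T}$ gives*
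$$\mathtt{Reg}_T=\widetilde O\big(LX\sqrt{TA}/\lambda\big),\qquad\mathtt{Over}_T=\widetilde O\big(\lambda LX\sqrt{TA}\big).$$

*Proof.* We show that the enlarged sets are valid, that they lead to the same decisions as the cores, and that these decisions have small regret. Appendix II defines a concentration event $\mathcal E$.

**Lemma 2.** *For any learner, $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, the sets (3) satisfy $\mathsf{Cov}$.*

**Reducing to the cores:** Given bonuses $\beta(x,a)\ge0$, define $\tilde V(x_L)=0$ and
$$\tilde Q(x,a)=\min\Big\{L-h,\ \tilde r(x,a)+\beta(x,a)+\max_{p\in\mathcal K(x,a)}p\tilde V\Big\},\qquad\tilde V(x)=\max_a\tilde Q(x,a).\tag{5}$$
In this proof $\beta=0$, so the truncation at $L-h$ has no effect. Bonuses will be used in Theorem 3.

We say that $\pi$ *follows* (5) if there is a set of states $\mathcal G\ni x_0,x_L$ with the following property. Whenever $x\in\mathcal G\setminus\{x_L\}$ and $\pi(a|x)>0$, we have $\tilde Q(x,a)=\tilde V(x)$, and some member of $\mathcal K(x,a)$ is supported on $\mathcal G$. This allows for the arbitrary behavior of $\pi^{\hat q}$ at states without flow.

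**Lemma 3.** *Let $\beta=0$. There are numbers $0\le\kappa_h\le(1-w_h)(L-h)$ such that $\hat Q(x,a)=w_h\tilde Q(x,a)+\kappa_h$ for all $x\in\mathcal X_h$ and all $a$. Consequently, $\pi^{\hat q}$ follows (5) for every solution $\hat q$ of (LP), and $\hat V(x_0)\le\tilde V(x_0)+\rho L$.*

**Bounding the regret of the cores:** Let $\tilde V_t$ and $\beta_t$ refer to episode $t$. Let $q_t$ be the occupancy measure of $\pi_t$ in the true MDP.

**Lemma 4.** *Suppose that $\pi_t$ follows (5) in every episode. On $\mathcal E$, we have $\tilde V_t\ge V^*$ for all $t$, and*
$$\sum_{t=1}^T\big(\tilde V_t(x_0)-V^{\pi_t}(x_0)\big)\le R_\rho+3\sum_{t=1}^T\langle q_t,\beta_t\rangle.$$

On $\mathcal E$, Lemmas 3 and 4 give $V^*(x_0)\le\tilde V_t(x_0)$ and $U_t\le\tilde V_t(x_0)+\rho L$. Subtracting $V^{\pi_t}(x_0)$ and summing over $t$ proves both bounds. ∎

**Remark 2.** At $\lambda=\sqrt X$, the regret is the minimax rate $\widetilde O(L\sqrt{TXA})$ and the overestimation is $\widetilde O(LX^{3/2}\sqrt{TA})$. By Corollary 1(i), this price is necessary up to logarithms. The condition on $T$ is also necessary for a non-trivial certificate: $G<LT/64$ forces $R=\Omega(LX^2A)$, which is compatible with minimax regret only if $T=\widetilde\Omega(X^3A)$.

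### C. Dependence on the Layer Sizes

Theorem 2 is optimal in the parameters $L,X,A,T$ used in [1]. The next result shows that the dependence of Theorem 1 on the individual layer sizes is also correct. Let $W=\sum_{h=0}^{L-1}X_hX_{h+1}$.

**Theorem 3.** *Let $T\ge X^3A$ and $1\le\lambda\le\sqrt{W/X}$. There is a local learner, not necessarily optimistic, that with probability at least $1-\delta$ satisfies $\mathsf{Cov}$ and*
$$\mathtt{Reg}_T=\widetilde O\big(L\sqrt{WTA}/\lambda\big),\qquad\mathtt{Over}_T=\widetilde O\big(\lambda L\sqrt{WTA}\big).$$

This matches Corollary 1 whenever $W_k=\Omega(W)$, and in particular for layers of equal size.

*Proof.* Let $\gamma=\lambda\sqrt{AW/T}$. Since $W\le X^2$, we have $\gamma\le1$. The learner builds the cores with $\rho=1$ and acts greedily in (5) at every state, with
$$\beta(x,a)=\frac{26LX_{h+1}\iota}{\gamma m}\ \text{ if }m\ge1,\qquad\beta(x,a)=L\ \text{ if }m=0.$$
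Its confidence sets are entrywise Bernstein sets of the kind used in [4], [8]:
$$[0,\tilde r(x,a)]\times\Big\{p\in\Delta(\mathcal X_{h+1}):|p(x')-\bar P^1(x')|\le3\sqrt{\bar P^1(x')\iota/m}+4\iota/m\ \ \forall x'\Big\}.\tag{6}$$
For $m=0$ it uses the whole parameter space.

**Lemma 5.** *On $\mathcal E$, the sets (6) satisfy $\mathsf{Cov}$, and $U_t\le\tilde V_t(x_0)+\gamma L$ for all $t$. Moreover, $\sum_t\langle q_t,\beta_t\rangle=O(LAW\iota^3/\gamma)$.*

The greedy policy follows (5), with $\mathcal G$ the set of all states. By Lemmas 4 and 5, the regret is at most $\widetilde O(L\sqrt{TXA}+LX^2A+LAW/\gamma)$, and the overestimation is at most this bound plus $\gamma LT$. The assumptions give
$$LX^2A\le L\sqrt{TXA}\le L\sqrt{WTA}/\lambda=LAW/\gamma,\qquad\gamma LT=\lambda L\sqrt{WTA},$$
which proves the theorem. ∎

## VI. Conclusion

For planning over valid per-pair confidence sets, the optimal worst-case product of regret and overestimation is $\widetilde\Theta(L^2X^2TA)$. UCRL-LP sits at the point where the two are equal, so its analysis cannot be improved beyond logarithms. Enlarging the sets moves the same linear program along the optimal curve to minimax regret, which answers the question raised in [1].

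One case remains open. For layers of equal size $S$, the optimal product $\widetilde\Theta(L^3S^2TA)$ is attained by the learner of Theorem 3, whereas our optimistic learner gives $\widetilde O(L^4S^2TA)$. We do not know whether optimistic learners with minimax regret must pay this extra factor $L$ in overestimation.

## Appendix I: Proof of Lemma 1

Let $E$ be the event in the lemma. Let $\mathbb P_0$ be the law under which $Z$ consists of uniform draws independent of $(\theta,v)$.

Fix $Z$ with $\Theta(Z)\ne\emptyset$, and let $f(u)$ be the Hamming distance from $u$ to $\Theta(Z)$. On $E$ we have $f(\theta)=0$ and $f(v)\ge d/4$. Under $\mathbb P_0$, the difference $f(v)-f(\theta)$ has mean zero. It is a function of $2d$ independent signs, each of which changes it by at most one. McDiarmid's inequality gives
$$\mathbb P_0(E)\le\exp\Big(-\frac{2(d/4)^2}{2d}\Big)=e^{-d/16}.$$
The likelihood ratio $d\mathbb P/d\mathbb P_0$ has second moment $(1+\epsilon^2)^n\le e^{d/32}$ under $\mathbb P_0$. By the Cauchy–Schwarz inequality, $\mathbb P(E)\le(e^{d/32}e^{-d/16})^{1/2}=e^{-d/64}$. ∎

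## Appendix II: Proof of Lemma 2

We use two inequalities besides those of Hoeffding and Bernstein.

**Feige's inequality** [18, Theorem 1]. If $Y_1,\dots,Y_m$ are independent, non-negative and have mean one, then $\mathbb P\{\sum_iY_i<m+1\}\ge1/13$.

**A lower tail bound.** If a finite sequence $Y_i\in[0,1]$ has conditional means $\mu_i$ given the past, then with probability at least $1-e^{-\iota}$,
$$\sum_i\mu_i\le2\sum_iY_i+2\iota.\tag{7}$$
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_i(\mu_i/2-Y_i)$ has mean at most one. Markov's inequality gives (7).

**The event $\mathcal E$.** For a given pair, abbreviate $P=P_{x,a}$. Let $\sigma^2=\sigma^2(x,a)$ be the variance of $V^*$ under $P$, let $V^*_{\max}=\max_{x'\in\mathcal X_{h+1}}V^*(x')$, and let $N_t^+=\max\{1,N_t(x,a)\}$. The event $\mathcal E$ requires the following for every pair, every power of two $m\le T/B$, every batch $b$ and every $x'\in\mathcal X_{h+1}$:

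- **(E1)** $|\bar r-r(x,a)|\le m^{-1/2}$.
- **(E2)** $P(x')/2-\iota/m\le\bar P^b(x')\le(1+c_h)P(x')+\iota/(c_hm)$.
- **(E3)** $\bar P^bV^*\le PV^*+\sigma\sqrt{2\iota/m}+L\iota/m$.
- **(E4)** Some batch $b'$ has $\frac m{m+1}\bar P^{b'}V^*+\frac1{m+1}V^*_{\max}\ge PV^*$.
- **(E5)** $|P(x')-\bar P^1(x')|\le3\sqrt{\bar P^1(x')\iota/m}+4\iota/m$.

It also requires, for every pair:

- **(E6)** $\sum_{t=1}^Tq_t(x,a)/N_t^+\le4\iota$.

We bound the failure probability of a single instance of each condition.

For (E1), Hoeffding's inequality gives $2e^{-2B}\le e^{-\iota}$.

The left inequality in (E2) is (7). The right one follows from the Chernoff bound with parameter $c_h$, because $e^{c_h}-1\le c_h+c_h^2$. Each fails with probability at most $e^{-\iota}$. So does (E3), by Bernstein's inequality.

For (E4), let $Y_i=V^*_{\max}-V^*(x_i')\ge0$, where $x_i'$ are the next states in one batch, and let $\mu=\mathbb EY_i$. The batch satisfies the inequality exactly when $\sum_iY_i\le(m+1)\mu$. This holds almost surely if $\mu=0$. Otherwise it has probability at least $1/13$, by Feige's inequality applied to $Y_i/\mu$. So (E4) fails with probability at most $(12/13)^B\le e^{-\iota}$.

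For (E5), put $z=\iota/m$ and $y=|P(x')-\bar P^1(x')|$. With probability at least $1-2e^{-\iota}$, Bernstein's inequality gives
$$y\le\sqrt{2P(x')z}+z\le\sqrt{2\bar P^1(x')z}+\sqrt{2yz}+z\le\sqrt{2\bar P^1(x')z}+y/2+2z.$$
Rearranging gives (E5).

For (E6), apply (7) to $Y_t=\mathbb I\{\text{episode }t\text{ visits }(x,a)\}/N_t^+$, and use $\sum_tY_t\le2+\log T\le\iota$.

There are at most $T$ combinations $(m,b)$. A union bound gives $\mathbb P(\mathcal E^c)\le8X^2ATe^{-\iota}=\delta$.

**Coverage.** If $m=0$, the set is the whole parameter space. Let $m\ge1$. By (E1), $r\le\tilde r\le\hat r$. Choose a distribution $p$ with
$$\min\{\bar P^1,(1+c_h)P\}\le p\le(1+c_h)P$$
entrywise. It exists because the lower vector has mass at most one and the upper vector has mass at least one. By (E2),
$$\|p-\bar P^1\|_1=2\sum_{x'}\big(\bar P^1(x')-p(x')\big)_+\le\frac{2X_{h+1}\iota}{c_hm}=2\eta,$$
so $p\in\mathcal K(x,a)$. Also $(1-c_h)p\le(1-c_h^2)P\le P$. Thus $P-(1-c_h)p$ is non-negative with mass $c_h$, which means that $P\in\mathcal P(x,a)$. ∎

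## Appendix III: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We use backward induction, starting from $\kappa_L=0$. Suppose that $\hat V=w_{h+1}\tilde V+\kappa_{h+1}$ on $\mathcal X_{h+1}$. Let $\tilde V_{\max}\in[0,L-h-1]$ be the maximum of $\tilde V$ on that layer. By (2) and (3),
$$\hat Q(x,a)=w_h\tilde r(x,a)+1-w_h+(1-c_h)w_{h+1}\max_{p\in\mathcal K(x,a)}p\tilde V+c_hw_{h+1}\tilde V_{\max}+\kappa_{h+1}.$$
Since $(1-c_h)w_{h+1}=w_h$, this equals $w_h\tilde Q(x,a)+\kappa_h$, where
$$\kappa_h=1-w_h+c_hw_{h+1}\tilde V_{\max}+\kappa_{h+1}\ge0$$
does not depend on $(x,a)$. Moreover,
$$\kappa_h\le1-w_h+(c_hw_{h+1}+1-w_{h+1})(L-h-1)=(1-w_h)(L-h).$$
Maximizing over $a$ completes the induction. As $1-w_0\le\sum_hc_h\le\rho$, we get $\hat V(x_0)\le\tilde V(x_0)+\rho L$.

Let $\mathcal G$ be the set of states with positive flow under $\hat q$, and suppose that $\hat q(x,a)>0$. Proposition 1 gives $\hat Q(x,a)=\hat V(x)$, so $\tilde Q(x,a)=\tilde V(x)$ because $w_h>0$. The distribution $P^{\hat q}_{x,a}$ is supported on $\mathcal G$ and dominates $(1-c_h)p$ for some $p\in\mathcal K(x,a)$. This $p$ is supported on $\mathcal G$ as well. ∎

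*Proof of Lemma 4.* We work on $\mathcal E$, and omit the episode index until the last step.

**Optimism.** Let $m\ge1$. Mix the batch distribution in (E4) with the point mass at a maximizer of $V^*$, giving the point mass weight $1/(m+1)\le\eta$. The mixture lies in the core, so $\max_{p\in\mathcal K(x,a)}pV^*\ge PV^*$. This also holds when $m=0$. Since $\tilde r\ge r$, $\beta\ge0$ and $Q^*\le L-h$, backward induction gives $\tilde V\ge V^*$.

**One-step error.** Put $u=\tilde V-V^\pi$ and $f=\tilde V-V^*$, so that $0\le f\le u\le L$. Consider a pair with $x\in\mathcal G$, $\pi(a|x)>0$ and $m\ge1$. Take $p\in\mathcal K(x,a)$ and a corresponding $\bar p$ from the definition of the core. Conditions (E2) and (E3) extend to $\bar p$ by convexity. Therefore
$$\begin{aligned}p\tilde V&\le\bar pV^*+\bar pf+L\eta\\&\le PV^*+\sigma\sqrt{2\iota/m}+L\iota/m+(1+c_h)Pf+2L\eta\\&\le P\tilde V+c_hPu+\sigma\sqrt{2\iota/m}+3L\eta.\end{aligned}$$

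Some member of the core is supported on $\mathcal G$, so some convex combination $\bar p'$ of the batch distributions has $\bar p'(\mathcal G^c)\le\eta$. By (E2), $P(\mathcal G^c)\le2\eta+2X\iota/m\le4\eta$. Let $u_{\mathcal G}$ equal $u$ on $\mathcal G$ and zero elsewhere. Then $Pu\le Pu_{\mathcal G}+4L\eta$. Together with (E1), this yields
$$\tilde Q(x,a)-Q^\pi(x,a)\le\beta(x,a)+\frac2{\sqrt m}+\sigma\sqrt{\frac{2\iota}m}+11L\eta+(1+c_h)Pu_{\mathcal G}.$$

We have $1/m\le2B/N^+\le28\iota/N^+$. Hence, for a sufficiently large absolute constant $C$,
$$\tilde Q(x,a)-Q^\pi(x,a)\le\beta(x,a)+\xi(x,a)+(1+c_h)Pu_{\mathcal G},\tag{8}$$
where
$$\xi(x,a)=C\Big(\iota\sqrt{\frac{1+\sigma^2}{N^+}}+\frac{LX\iota^2}{\rho N^+}\Big).$$
If $m=0$, then $N^+\le14\iota$ and $\xi\ge L$, so (8) still holds.

Averaging (8) over $\pi(\cdot|x)$ gives, for $x\in\mathcal G$,
$$u_{\mathcal G}(x)\le\sum_a\pi(a|x)\big[\beta(x,a)+\xi(x,a)+(1+c_h)P_{x,a}u_{\mathcal G}\big].$$
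For $x\notin\mathcal G$ this is trivial. Unrolling from $x_0$ and using $\prod_h(1+c_h)\le e^\rho<3$, we obtain
$$\tilde V_t(x_0)-V^{\pi_t}(x_0)\le3\langle q_t,\beta_t+\xi_t\rangle.\tag{9}$$

**Summation.** Along a trajectory $(x_h,a_h)$ of any policy, let $y_h=P_{x_h,a_h}V^*$. Then $0\le y_h\le V^*(x_h)\le L$ and $\mathbb Ey_h=\mathbb EV^*(x_{h+1})$. Consequently,
$$\begin{aligned}\langle q_t,\sigma^2\rangle&=\mathbb E\sum_{h<L}\big(V^*(x_{h+1})^2-y_h^2\big)\le\mathbb E\sum_{h<L}\big(V^*(x_h)^2-y_h^2\big)\\&\le2L\,\mathbb E\sum_{h<L}\big(V^*(x_h)-y_h\big)=2LV^*(x_0)\le2L^2.\end{aligned}$$
So $\sum_t\langle q_t,1+\sigma^2\rangle\le3L^2T$. By (E6), $\sum_t\langle q_t,1/N_t^+\rangle\le4XA\iota$. The Cauchy–Schwarz inequality now gives
$$\sum_t\langle q_t,\xi_t\rangle\le C\Big(\iota\sqrt{12L^2TXA\iota}+\frac{4LX^2A\iota^3}\rho\Big).$$
Define $R_\rho$ as three times the right side. Summing (9) completes the proof. ∎

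## Appendix IV: Proof of Lemma 5

Coverage follows from (E1) and (E5). Whether $m=0$ or $m\ge1$, we have $\beta_t(x,a)=O(LX_{h+1}\iota^2/(\gamma N_t^+))$. Since $\sum_{x,a}X_{h+1}=AW$, condition (E6) gives the bound on $\sum_t\langle q_t,\beta_t\rangle$.

To bound $U_t$, define
$$\phi(y)=y+\frac\gamma{2L}\,y(2L-y),\qquad0\le y\le L.$$
Then $1\le\phi'\le2$ and $y\le\phi(y)\le y+\gamma L$. Let $V',Q'$ be the optimal value functions of any MDP with parameters in the sets (6). It suffices to prove $V'\le\phi(\tilde V)$, which we do by backward induction. Both sides vanish at $x_L$.

Assume the claim on $\mathcal X_{h+1}$, and consider a pair in layer $h$. If $\tilde Q(x,a)=L-h$, which includes the case $m=0$, then $Q'(x,a)\le L-h\le\phi(\tilde Q(x,a))$.

Otherwise, put $F=\phi(\tilde V)\in[0,2L]$ and $z=X_{h+1}\iota/m$. Let $s^2$ be the variance of $\tilde V$ under $\bar P^1$. Since $\phi$ is quadratic,
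$$\bar P^1F=\phi(\bar P^1\tilde V)-\frac{\gamma s^2}{2L}.$$
Since $\phi$ is $2$-Lipschitz, $F$ has standard deviation at most $2s$ under $\bar P^1$. For any transition $p$ allowed by (6), the Cauchy–Schwarz inequality gives
$$(p-\bar P^1)F=(p-\bar P^1)(F-\bar P^1F)\le6s\sqrt z+8Lz\le\frac{\gamma s^2}{2L}+\frac{26Lz}\gamma.$$
Adding the last two displays yields $pF\le\phi(\bar P^1\tilde V)+\beta(x,a)$.

Because $\bar P^1\in\mathcal K(x,a)$ and the truncation in (5) is inactive, $\tilde r+\beta+\bar P^1\tilde V\le\tilde Q(x,a)\le L$. Using $\phi'\ge1$, we conclude that
$$Q'(x,a)\le\tilde r+\beta+\phi(\bar P^1\tilde V)\le\phi\big(\tilde r+\beta+\bar P^1\tilde V\big)\le\phi(\tilde Q(x,a)).$$
Maximizing over $a$ completes the induction. Hence $U_t\le\phi(\tilde V_t(x_0))\le\tilde V_t(x_0)+\gamma L$. ∎
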